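# Optimal Coreset Size for $k$-Determinantal Point Processes with Gaussian Kernels in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The CoreDpp sampler of Li, Jegelka and Sra approximates a $k$-determinantal point process on $N$ items by splitting the items into $M$ parts, choosing $k$ parts, and drawing one item uniformly from each. We determine how many parts are needed for total variation error $\varepsilon$ when the kernel is Gaussian and the data are arbitrary points in a fixed dimension $D$. For $k\ge D+1$, small $\varepsilon$, and $N$ at least a fixed polynomial in $k/\varepsilon$, the worst-case answer is $\Theta_D(k^2/\varepsilon+k^{1+D/2}\varepsilon^{-D}\log N)$. If the draws inside parts may be weighted, it is $\Theta_D(k^2/\varepsilon+k^{1+D/2}\varepsilon^{-D})$. The lower bounds allow any rule for choosing the parts. The upper bounds are existence results with no assumption on the bandwidth, diameter, density or cluster structure of the data.

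## 1 Introduction

A $k$-determinantal point process ($k$-DPP) selects $k$ diverse items, giving each subset a probability proportional to a principal minor of a kernel matrix [2]. On a large ground set one would like to replace this distribution by a small summary that is built once and sampled many times.

Li, Jegelka and Sra [1] proposed such a summary. Their sampler, CoreDpp, partitions the ground set, runs a $k$-DPP on one core point per part, and replaces each selected core by a uniform member of its part. With $M$ parts, a sample costs $O(k^2M)$ time. They bound the error in terms of properties of the partition, and report good accuracy on real data with the Gaussian kernel. How large $M$ must be is left open.

We settle this question for the Gaussian kernel in $\mathbb R^D$, up to factors that depend only on $D$. Our contributions are the following.

- **Small coresets always exist** (Theorem 6). For every data set and bandwidth, CoreDpp attains error $\varepsilon$ with some partition into $O_D(k^2/\varepsilon+k^{1+D/2}\varepsilon^{-D}\log N)$ parts. Weighting the draws inside parts removes the factor $\log N$.
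- **Neither bound can be improved** (Theorem 10), for $k\ge D+1$, small $\varepsilon$, and $N$ at least a fixed polynomial in $k/\varepsilon$. This holds even if the $k$-DPP on the cores is replaced by an arbitrary distribution. In particular, uniform draws do not permit a worst-case guarantee with $M$ independent of $N$.

**Overview of our approach.** Two items can share a part if they have nearly the same distance to the span of a random sample in feature space. An average relative accuracy of $\gamma=\varepsilon/\sqrt k$ suffices. The difficulty is that this notion of closeness depends on the data, and it can magnify Euclidean distances without bound. We show that its *total* magnification is bounded. To do so we extend the feature map to $\mathbb C^D$, where projecting out a random subspace of dimension less than $k$ only redistributes volume, and moves at most $O_D(k)$ of it. Complex volume in turn controls the number of separated real points. This yields $O_D(k\gamma^{-D})$ parts wherever the sample is crowded, and ordinary grids handle the rest.

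The lower bounds use about $k/(D+1)$ distant clusters whose errors add in quadrature. Spreading each cluster over $\log N$ scales produces the extra factor for uniform draws.

**Related work.** The closest result is [1, Theorem 3]. As we show in Section 3, it certifies no compression even for equally spaced points on a line. We know of no published bound on the worst-case value of $M$.

Nyström approximations and random projections [3, 4] reduce the rank of the kernel and keep all items distinct. Intermediate sampling and domain sparsification [5, 6] give fast samplers for general kernels by drawing fresh random pools for every sample. They do not produce a fixed partition, and we do not claim to improve their running times. Other work uses DPPs to build coresets for additive losses [7, 8], builds coresets for Gaussian density estimates [9], or studies continuum limits of discrete DPPs [10].

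Several of our tools are borrowed. The holomorphic feature map is Bargmann's [11]. Lemma 4 combines Lelong's inequality with the Chern–Levine–Nirenberg integration by parts [12]. Berndtsson [13] counts separated points of complex hypersurfaces on real submanifolds by a tube estimate of this kind. Covering bounds for real algebraic sets [14] depend on a degree, which is not available here. The clusters in our lower bound are flat limits in the sense of Barthelmé et al. [15], and we combine their errors with an inequality of Kontorovich [16].

## 2 Setup and basic definitions

The ground set $\mathcal Y=[N]$ indexes distinct points $x_1,\dots,x_N\in\mathbb R^D$, and $2\le k\le N$. Rescaling the points absorbs the bandwidth, so we take
$$L_{ij}=\exp(-|x_i-x_j|^2/2).$$
This matrix is positive definite. The $k$-DPP is $P_k(Y)=\det(L_Y)/e_k(L)$ for $|Y|=k$, where $e_k(L)$ is the sum of the principal $k\times k$ minors.

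A **two-stage sampler** consists of a partition $\Pi$ of $\mathcal Y$, a probability distribution on each part, and a distribution on sets of $k$ distinct parts. It chooses $k$ parts and then draws one item independently from each. We write $q(i)$ for the probability of $i$ within its part. The sampler is **uniform** if $q$ is constant on each part. Its **error** is the total variation distance $\frac12\|\widehat P-P_k\|_1$, where $\widehat P$ is its output law.

A **core sampler** is a two-stage sampler with one core $c$ in each part, whose first stage is the $k$-DPP with kernel
$$\widetilde L_{cc'}=L_{cc'}/\sqrt{q(c)q(c')}.$$
A uniform core sampler is exactly CoreDpp. As in [1], $\delta_\Pi$ denotes the probability that $Y\sim P_k$ contains two items from one part.

We write $a\lesssim b$ if $a\le Cb$ with $C$ depending only on $D$, and $a\asymp b$ if also $b\lesssim a$. We use four known facts.

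- **(F1)** For $Y\sim P_k$ and $i\ne j$, $\Pr(i,j\in Y)\le\Pr(i\in Y)\Pr(j\in Y)$ [17].
- **(F2)** (Efron–Stein [18].) Let $y$ have independent coordinates, let $y'$ be an independent copy, and let $y^{(a)}$ be $y$ with $y_a$ replaced by $y'_a$. Then $\mathbb E(G(y)-G(y'))^2\le\sum_a\mathbb E(G(y)-G(y^{(a)}))^2$.
- **(F3)** (Lelong [12, Chapter III].) A closed $D$-dimensional complex submanifold of a ball of radius $r$ in $\mathbb C^n$ that contains the center has $2D$-dimensional volume at least $\pi^Dr^{2D}/D!$.
- **(F4)** ([16, Theorem 1].) For distributions on finite sets,
$$\Big\|\bigotimes_aP_a-\bigotimes_aP'_a\Big\|_{\rm tv}\ge0.17\min\Big\{1,\Big(\sum_a\|P_a-P'_a\|_{\rm tv}^2\Big)^{1/2}\Big\}.$$

## 3 Residuals and approximation error

The analysis in [1] uses the distortion factor $1+\varepsilon_\Pi$. This is the largest ratio $\det(L_{S\cup\{u\}})/\det(L_{S\cup\{v\}})$, where $u,v$ share a part and $S$ has $k-1$ items from distinct other parts. The resulting error bound is at least $k\varepsilon_\Pi(1-\delta_\Pi)+\delta_\Pi$.

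A worst-case ratio is too strict for our purpose. Take $k=2$ and $N\ge4$ equally spaced points on a line, with spacing $\tau\le1$. If $2\le M<N$, some part has one member adjacent to an outside point and another member at least two steps from that point. Hence
$$1+\varepsilon_\Pi\ge\frac{1-e^{-4\tau^2}}{1-e^{-\tau^2}}>\frac32,$$
and the bound is at least $1$. We therefore average over $S$.

For $|S|=k-1$, define the **residual**
$$r_i(S)=\sqrt{\det(L_{S\cup\{i\}})/\det(L_S)},$$
with $r_i(S)=0$ for $i\in S$. Norms of functions of $S$ are taken with respect to $S\sim P_{k-1}$. Put
$$s_i=\|r_i\|_2,\qquad\Lambda=\sum_is_i^2=\frac{k\,e_k(L)}{e_{k-1}(L)},\qquad\mu_i=\frac{s_i^2}{\Lambda}.$$
Let $p_k$ be the law of a sample from $P_k$ listed in uniformly random order. Then
$$p_k(y_1,\dots,y_k)=p_{k-1}(y_2,\dots,y_k)\,r_{y_1}(\{y_2,\dots,y_k\})^2/\Lambda.\tag{3.1}$$
In particular, $\Pr(i\in Y)=k\mu_i$.

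**Lemma 1.** *Let $0<\varepsilon<1$, let $w_i>0$, and put $g_i=r_i/w_i$. Consider a partition with $M_0$ parts. Suppose that each part, apart from at most one exceptional part of $\mu$-mass at most $\varepsilon/k$, satisfies one of the following for all its members $i,j$:*
$$\text{(A)}\quad\|g_i^2-g_j^2\|_1\le\frac{\varepsilon}{k}\|g_i\|_2^2,\qquad\qquad\text{(B)}\quad\|g_i-g_j\|_2\le\frac{\varepsilon}{\sqrt k}\|g_i\|_2.$$
*Then some core sampler with at most $M_0+2k^2/\varepsilon$ parts, and with $q(i)\propto w_i^2$ within parts, has error at most $6\varepsilon$.*

*Proof.* Split each part greedily into pieces that are singletons or have $\mu$-mass at most $\varepsilon/k^2$. Two consecutive pieces have total mass above $\varepsilon/k^2$, so this adds at most $2k^2/\varepsilon$ parts. By (F1), the resulting partition $\Pi$ has $\delta_\Pi\le\varepsilon/2$. Say that a piece has type B if its original part satisfies (B), and type A otherwise.

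Let $f(y)=p_k(y)/\prod_aw_{y_a}^2$. Consider pairs $(y,y')$ of $k$-tuples in which $y_a$ and $y'_a$ share a part for every $a$, with the measure
$$\omega(y,y')=\prod_aw_{y_a}^2\,q(y'_a).$$
This measure is invariant under exchanging any $y_a$ with $y'_a$, and $\int f(y)\,d\omega=1$.

Draw the core of each part independently from $q$, and let $\mathcal C(y)$ be the tuple of cores corresponding to $y$. The ordered output law of the core sampler is proportional to $\tilde p(y)=f(\mathcal C(y))\prod_aw_{y_a}^2$. Normalizing $\tilde p$ at most doubles its $\ell_1$ distance from $p_k$, so the error is at most $\|p_k-\tilde p\|_1$. If two entries of $y$ share a part, then $\tilde p(y)=0$. Otherwise the entries of $\mathcal C(y)$ are independent. Thus
$$\mathbb E\|p_k-\tilde p\|_1\le\delta_\Pi+\int|f(y)-f(y')|\,d\omega.\tag{3.2}$$

To pass from $y$ to $y'$, first change the coordinates of type A one at a time. By exchange invariance and (3.1), this costs at most
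$$\frac k\Lambda\sum_{i\text{ of type A}}\ \sum_{j\sim i}w_i^2q(j)\|g_i^2-g_j^2\|_1\le\varepsilon+2\varepsilon,$$
where $j\sim i$ means that $i,j$ share a part of $\Pi$. The first term comes from (A). The second comes from the exceptional part, using $\|g_i^2-g_j^2\|_1\le\|g_i\|_2^2+\|g_j\|_2^2$.

The remaining cost is $\int|f(y)-f(y^*)|\,d\omega$, where $y^*$ agrees with $y'$ in the coordinates of type B and with $y$ elsewhere. Given the parts of all coordinates, the entries are independent under $\omega$. Condition also on the entries of type A, and apply (F2) to $\sqrt f$. This gives
$$\int\big(\sqrt{f(y)}-\sqrt{f(y^*)}\big)^2d\omega\le\frac k\Lambda\sum_{i\text{ of type B}}\ \sum_{j\sim i}w_i^2q(j)\|g_i-g_j\|_2^2\le\varepsilon^2.$$
By Cauchy–Schwarz, the remaining cost is at most $2\varepsilon$. So (3.2) is at most $6\varepsilon$, and some choice of cores attains this bound. ∎

The choice $w_i=1$ gives CoreDpp. The choice $w_i=s_i$ draws items in proportion to their inclusion probabilities.

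## 4 Volume and covering for Gaussian features

For $z\in\mathbb C^D$, define vectors in $\ell^2(\mathbb N^D)$ by
$$\psi(z)=\big(z^\alpha/\sqrt{\alpha!}\big)_\alpha,\qquad\phi(z)=e^{-|z|^2/2}\psi(z).$$
Inner products $\langle\cdot,\cdot\rangle$ are Hermitian and linear in the first argument, while $a\cdot b=\sum_ja_jb_j$ is bilinear. We have $\langle\psi(z),\psi(\zeta)\rangle=e^{z\cdot\bar\zeta}$, so $L_{ij}=\langle\phi(x_i),\phi(x_j)\rangle$. Differentiating this identity shows that $\phi(z)$ and
$$\phi^{(j)}(z)=e^{-|z|^2/2}\big(\partial_j\psi(z)-\bar z_j\psi(z)\big),\qquad j=1,\dots,D,$$
are orthonormal.

Call an operator $B$ **admissible** if it is real symmetric and positive semidefinite, its range lies in the span of the $\phi(x_i)$, and $\|B\|<1$ and $\operatorname{tr}B\le k$. Fix such a $B$. Let $B_z$ be its compression to the span of the $D+1$ vectors above, and put
$$\eta(z)=\langle B\phi(z),\phi(z)\rangle,\qquad m(z)=\operatorname{tr}B_z.$$
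A **cube** means a cell $Q$ of the unit grid in $\mathbb R^D$, and $m_Q=\sup_{x\in Q}m(x)$.

**Lemma 2.** *We have $\int_{\mathbb C^D}m\lesssim k$ and $\sum_Qm_Q\lesssim k$.*

*Proof.* Orthogonality of the monomials gives $\int|\langle\phi(z),v\rangle|^2dz=\pi^D|v|^2$ for every vector $v$. Hence $\int\eta=\pi^D\operatorname{tr}B$.

Fix $z$ and $v$, and consider the entire function
$$G(\zeta)=\langle\psi(z+\zeta),v\rangle\,e^{-\zeta\cdot\bar z-|z|^2/2}.$$
It satisfies $G(0)=\langle\phi(z),v\rangle$, $\partial_jG(0)=\langle\phi^{(j)}(z),v\rangle$, and $|G(\zeta)|^2=e^{|\zeta|^2}|\langle\phi(z+\zeta),v\rangle|^2$. The Cauchy estimates bound $|G(0)|^2+\sum_j|\partial_jG(0)|^2$ by a constant times $\int_{|\zeta|<1}|G|^2$. Summing over a spectral decomposition of $B$ gives
$$m(z)\lesssim\int_{|\zeta-z|<1}\eta(\zeta)\,d\zeta.$$
Integrating proves the first claim. The second follows because the unit neighborhoods of the cubes have bounded overlap. ∎

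Now define the holomorphic map $F=(I-B)^{1/2}\psi$, which has no zeros, and the positive semidefinite matrix
$$H(z)=\big(\partial_j\bar\partial_l\log|F(z)|^2\big)_{j,l}.$$
This matrix measures how fast the direction of $F$ changes. It can be arbitrarily large at a point, but the volume it defines is controlled.

**Lemma 3.** *For every measurable $\Omega\subseteq\mathbb C^D$,*
$$\int_\Omega\det(I+H)\lesssim\operatorname{vol}(\Omega)+k.$$

*Proof.* The matrix $|F|^2H$ is the Schur complement of $|F|^2$ in the Gram matrix of $F,\partial_1F,\dots,\partial_DF$. Replacing each $\partial_jF$ by $\partial_jF-\bar z_jF$ preserves the Gram determinant. Since $|F|^2=e^{|z|^2}(1-\eta)$, we obtain
$$\det H=\frac{\det(I-B_z)}{(1-\eta)^{D+1}}\ge\det(I-B_z)\ge1-m.$$
Applying $1+\lambda\ge2\sqrt\lambda$ to the eigenvalues of $H$ gives $\det(I+H)\ge2^D(1-m)$. Therefore
$$G:=\det(I+H)-2^D+2^Dm\ge0.$$

The matrix $I+H$ is the complex Hessian of $2|z|^2+\log(1-\eta)$. Here $\eta\le\|B\|<1$, and $\eta$ is $e^{-|z|^2}$ times a finite linear combination of exponentials of linear functions of $z,\bar z$. So $\log(1-\eta)$ and its derivatives decay faster than any power. It follows that
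$$\big(i\partial\bar\partial(2|z|^2+\log(1-\eta))\big)^D-\big(i\partial\bar\partial(2|z|^2)\big)^D$$
is the exterior derivative of a rapidly decaying form. By Stokes' theorem, $\int_{\mathbb C^D}(\det(I+H)-2^D)=0$. Thus $\int G=2^D\int m\lesssim k$, and
$$\int_\Omega\det(I+H)\le2^D\operatorname{vol}(\Omega)+\int_{\mathbb C^D}G\lesssim\operatorname{vol}(\Omega)+k.\qquad∎$$

Together with (F3), a volume bound gives covering numbers of order $\gamma^{-2D}$ at scale $\gamma$. For real points the exponent can be halved. We prove this in full because the constant must not depend on the ambient dimension.

**Lemma 4.** *Let $V$ be a closed $D$-dimensional complex submanifold of the unit ball of $\mathbb C^n$, and let $0<\gamma\le1/2$. Suppose that $X\subseteq V\cap\mathbb R^n$ consists of points of norm at most $1/2$ with pairwise distances at least $\gamma$. Then $|X|\lesssim\operatorname{vol}(V)\gamma^{-D}$.*

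*Proof.* Put $\beta=i\partial\bar\partial|w|^2$, so that $\beta^D$ is a fixed multiple of the volume form on $V$. Let
$$\rho(w)=\sqrt{\gamma^2+|\operatorname{Im}w|^2},\qquad\alpha=i\partial\bar\partial\rho.$$
On the ball, $0<\rho\le2$. The real Hessian of $\rho$ in $\operatorname{Im}w$ is at least $\gamma^2\rho^{-3}I$. Hence $\alpha\ge0$ everywhere, and $\alpha\ge\beta/(12\gamma)$ where $|\operatorname{Im}w|\le\gamma$.

For $0\le j\le D$, let $U_j$ be the open ball of radius $1-j/(4D)$, and set
$$I_j=\int_{V\cap U_j}\alpha^j\wedge\beta^{D-j}.$$
For $j\ge1$, choose a smooth function $\chi_j\ge0$ of $|w|^2$ that equals $1$ on $U_j$ and has compact support in $U_{j-1}$. By the chain rule, we can arrange $i\partial\bar\partial\chi_j\le C\beta$ with $C$ depending only on $D$. The form $\Theta=\alpha^{j-1}\wedge\beta^{D-j}$ is closed and positive, so integration by parts gives
$$I_j\le\int_V\chi_j\,i\partial\bar\partial\rho\wedge\Theta=\int_V\rho\,i\partial\bar\partial\chi_j\wedge\Theta\le2C\,I_{j-1}.$$
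Thus $I_D\lesssim\operatorname{vol}(V)$.

The open balls of radius $\gamma/2$ about the points of $X$ are disjoint and lie in $U_D\cap\{|\operatorname{Im}w|\le\gamma\}$. By (F3), $I_D\gtrsim|X|\,\gamma^{-D}\gamma^{2D}$. ∎

**Theorem 5.** *Let $B$ be admissible, and put $u(x)=F(x)/|F(x)|$. Let $\mathcal Q$ be a finite family of cubes and $0<\gamma\le1$. Every finite subset of $\bigcup\mathcal Q$ can be split into $\lesssim(k+|\mathcal Q|)\gamma^{-D}$ sets whose images under $u$ have diameter at most $2\gamma$.*

*Proof.* It suffices to bound the size of a finite set $X\subseteq\bigcup\mathcal Q$ whose images have pairwise distances greater than $\gamma$. The splitting then comes from a maximal such subset.

Let $R=2\sqrt{D+1}$, let $x_Q$ be the center of $Q$, and let $\Omega$ be the union of the complex balls $|z-x_Q|<R$ over $Q\in\mathcal Q$. Truncations of $F$ to finitely many coordinates converge to $F$, with all derivatives, uniformly on $\overline\Omega$. A long enough truncation has no zero on $\overline\Omega$, keeps $X$ separated, and obeys the bound of Lemma 3 on $\Omega$ up to a factor $2$. We replace $F$ by such a truncation, and redefine $u$ and $H$ accordingly.

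For each $Q\in\mathcal Q$, define
$$V_Q=\{(z-x_Q,W):\ W\in\mathbb CF(z),\ \ W\cdot W=1,\ \ |z-x_Q|^2+|W|^2<R^2\}.$$
This set is closed in the ball of radius $R$. It is locally the graph of one of the two holomorphic branches $W=\pm F/\sqrt{F\cdot F}$, so it is a complex submanifold of dimension $D$. For $x\in X\cap Q$, it contains the real point $(x-x_Q,u(x))$, whose norm is at most $R/2$.

Let $W'$ be the derivative of a branch in a direction $\xi\in\mathbb C^D$. Since $W\cdot W=1$, the vector $W'$ is orthogonal to $\overline W$. The component of $W$ orthogonal to $\overline W$ has squared norm $|W|^2-|W|^{-2}$. Also, $\log|F|^2-\log|W|^2=\log|F\cdot F|$ is pluriharmonic. Hence
$$\sum_{j,l}H_{jl}\xi_j\bar\xi_l=\frac{|W'|^2}{|W|^2}-\frac{|\langle W',W\rangle|^2}{|W|^4}\ge\frac{|W'|^2}{|W|^6}\ge\frac{|W'|^2}{R^6}.$$
The volume element of a holomorphic graph is $\det(I+(\partial W)^*\partial W)$, so
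$$\operatorname{vol}(V_Q)\le2R^{6D}\int_{|z-x_Q|<R}\det(I+H).$$
Apply Lemma 4 to $V_Q/R$ and sum over $Q$. The balls have bounded overlap, and $\operatorname{vol}(\Omega)\lesssim|\mathcal Q|$. Lemma 3 therefore gives $|X|\lesssim(k+|\mathcal Q|)\gamma^{-D}$. ∎

## 5 Constructing the partition

Let $T_S$ be the orthogonal projection onto the span of $\{\phi(x_i):i\in S\}$. From now on,
$$B=\mathbb E_{S\sim P_{k-1}}T_S.$$
Its trace is $k-1$. The features are linearly independent and $N\ge k$, so no nonzero vector lies in all these spans. Thus $\|B\|<1$, and $B$ is admissible.

Since $r_i(S)=|(I-T_S)\phi(x_i)|$, we have $s_i^2=1-\eta(x_i)$. For $a,b\ge0$, the reverse triangle inequality gives
$$\|ar_i-br_j\|_2\le\big|(I-B)^{1/2}\big(a\phi(x_i)-b\phi(x_j)\big)\big|.\tag{5.1}$$

**Theorem 6.** *Let $D\ge1$, $2\le k\le N$ and $0<\varepsilon<1$. For every set of $N$ distinct points in $\mathbb R^D$, the Gaussian $k$-DPP is approximated with error at most $\varepsilon$ by*

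1. *a core sampler with $M\lesssim k^2/\varepsilon+k^{1+D/2}\varepsilon^{-D}$ parts, and by*
2. *a uniform core sampler with $M\lesssim k^2/\varepsilon+k^{1+D/2}\varepsilon^{-D}\log N$ parts.*

*Proof.* We apply Lemma 1 with $w_i=s_i$ for the first claim and $w_i=1$ for the second. Since $\varepsilon$ can be rescaled, it suffices to verify (A) or (B) up to constant factors. Put $\gamma=\varepsilon/\sqrt k$. Call a cube *crowded* if $m_Q>1/2$, and *sparse* otherwise.

**Sparse cubes.** Here $1/2\le s_i^2\le1$. In any normed space, $\big\|\frac a{\|a\|}-\frac b{\|b\|}\big\|\le2\frac{\|a-b\|}{\|a\|}$. So for both choices of $w$, it suffices that each part satisfies $\|r_i^2-r_j^2\|_1\lesssim\varepsilon/k$ or $\|r_i-r_j\|_2\lesssim\gamma$.

Put the items of all cubes with $m_Q\le\varepsilon/k$ into a single part. This is allowed because $\|r_i^2-1\|_1=\eta(x_i)\le\varepsilon/k$.

For the other sparse cubes, define $r_x(S)=|(I-T_S)\phi(x)|$ for all real $x$. The derivative $\phi'$ of $\phi$ in a real unit direction is a unit vector in the span of the $\phi^{(j)}(x)$. We have $(r_x^2)'=-2\langle T_S\phi,\phi'\rangle$, and
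$$2|\langle T_S\phi,\phi'\rangle|\le|T_S\phi|^2+|T_S\phi'|^2,\qquad|\langle T_S\phi,\phi'\rangle|\le|T_S\phi|\,r_x.$$
The second bound holds because $\phi'\perp\phi$ and the component of $T_S\phi$ orthogonal to $\phi$ has norm $|T_S\phi|\,r_x$. Thus $\|(r_x^2)'\|_1\le m(x)$ and, away from the data points, $\|r_x'\|_2^2\le m(x)$. Integrating along a segment gives, for $x,y\in Q$,
$$\|r_x^2-r_y^2\|_1\le m_Q|x-y|,\qquad\|r_x-r_y\|_2\le\sqrt{m_Q}\,|x-y|.\tag{5.2}$$

Let $t_Q=km_Q\in(\varepsilon,k/2]$, and divide $Q$ into subcubes of diameter at most $\varepsilon/\min\{t_Q,\sqrt{t_Q}\}$. By (5.2), each subcube is an allowed part. Lemma 2 gives $\sum_Qt_Q\lesssim k^2$, so the number of subcubes is at most a constant times
$$\sum_Q\frac{\min\{t_Q,\sqrt{t_Q}\}^D}{\varepsilon^D}\le\frac{\max\{1,k^{D/2-1}\}}{\varepsilon^D}\sum_Qt_Q\lesssim\begin{cases}k^2/\varepsilon,&D=1,\\k^{1+D/2}\varepsilon^{-D},&D\ge2.\end{cases}$$

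**Crowded cubes, weighted draws.** By Lemma 2 there are $\lesssim k$ crowded cubes. By (5.1),
$$\|r_i/s_i-r_j/s_j\|_2\le|u(x_i)-u(x_j)|.$$
Theorem 5 therefore splits their items into $\lesssim k\gamma^{-D}$ parts that satisfy (B) up to a factor $2$. This proves the first claim.

**Crowded cubes, uniform draws.** We may assume $N>k/\varepsilon$, since otherwise the partition into singletons suffices. Put the remaining items with $\mu_i\le\varepsilon/(kN)$ into the exceptional part. The others fall into $O(\log N)$ classes of the form $t\le s_i<2t$.

For one class, apply Theorem 5 to the crowded cubes and the admissible operator $B/(1+t^2)$. Put $a_i=\sqrt{s_i^2+t^2}\le3t$. We obtain $\lesssim k\gamma^{-D}$ parts, within which the vector $v=\phi(x_i)/a_i-\phi(x_j)/a_j$ satisfies
$$|(I-B)^{1/2}v|^2+t^2|v|^2\le4\gamma^2.$$
The first term and (5.1) give $\|r_i/a_i-r_j/a_j\|_2\le2\gamma$. The features are unit vectors, so the second term gives $t\,|1/a_i-1/a_j|\le2\gamma$. Hence
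$$\|r_i-r_j\|_2\le a_i\big(2\gamma+2\gamma s_j/t\big)\le18\gamma s_i,$$
which is (B) up to a constant. Summing over the classes proves the second claim. ∎

## 6 Lower bounds

We identify a law on multisets with the law of its uniformly random ordering, which preserves total variation. Given a partition and distributions $q$ on its parts, let $\mathcal R$ be the operation that replaces every sampled item by an independent draw from its part. The output law of a two-stage sampler is invariant under $\mathcal R$. We construct $k$-DPPs that are far from invariant unless there are many parts.

### 6.1 A single cluster

Let $X$ be a finite list of points that affinely spans $\mathbb R^D$, with repeated points counted as separate items. Let $P_X$ select $D+1$ items with probability proportional to the squared determinant of the vectors $(1,x_i)$. For integers $g\ge2$ and $J\ge1$, we use two lists.

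- The **grid** is $\Gamma=\{1,1+\frac1g,\dots,2-\frac1g\}^D$. For this list we set $J=1$.
- The **multiscale grid** contains $16^h$ copies of each point of $4^{-h}\Gamma$, for each level $h=0,\dots,J-1$. It also contains as many copies of the origin as there are other items.

Each list has at most $g^D16^J$ items.

**Lemma 7.** *There are $t_0,c_0>0$, depending only on $D$, with the following property. Let $1/g\le t\le t_0$, and partition $X$ into at most $c_0Jt^{-D}$ parts. Suppose that $X$ is the grid and $q$ is arbitrary, or that $X$ is the multiscale grid and $q$ is uniform. Then*
$$\|P_X-\mathcal RP_X\|_{\rm tv}\ge\frac{t}{8(D+1)}.$$

*Proof.* For the grid, let $d=D+1$ and $v_i=(1,x_i)$, and let $\mathcal S$ be the set of all $D$-tuples of items. For the multiscale grid, let $d=D$ and $v_i=x_i$, and let $\mathcal S$ consist of the $D$-tuples whose first entry, and no other, is a copy of the origin. Below, $i$ and $j$ range over the items away from the origin.

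For $S\in\mathcal S$, the ordered law of $P_X$ has the form $p(i,S)=(\nu_S\cdot v_i)^2/Z$. Here $\nu_S\in\mathbb R^d$ is the cofactor vector of the $d-1$ vectors given by the non-origin entries of $S$, with $\nu_S=1$ if $d=1$. Put $a_i=p(i,\cdot)\in\ell_1(\mathcal S)$. We first claim that
$$\sum_i\|a_i\|_1\ge\frac1{2(D+1)}.\tag{6.1}$$
For the grid the sum is $1$. For the multiscale grid it is $1/(D+1)$ times the probability that the sample contains a copy of the origin. Let $\Sigma=\sum_i(1,x_i)(1,x_i)^\top$, so that there are $\Sigma_{00}$ such copies. By Cauchy–Binet and the matrix determinant lemma, the sample avoids them with probability $1/(1+\Sigma_{00}(\Sigma^{-1})_{00})\le1/2$. This proves (6.1).

Next we claim that, for small $t_0$, there is a scale $\kappa>0$ such that all real symmetric $d\times d$ matrices $A$ satisfy
$$\frac1Z\sum_{S\in\mathcal S}|\nu_S^\top A\nu_S|\asymp\kappa\|A\|_F.\tag{6.2}$$
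The left side is a fixed multiple of the average of $|\nu^\top A\nu|$ over $(d-1)$-tuples from $\Gamma$. In the multiscale case this holds because the multiplicity $16^h$ cancels the squared scale. As $g\to\infty$, the average converges uniformly on $\|A\|_F=1$ to an integral over $([1,2]^D)^{d-1}$.

This integral is positive for $A\ne0$. For $d=1$ that is clear. For $d\ge2$, a zero integral would make the polynomial $\nu^\top A\nu$ vanish identically, and then by homogeneity on all $(d-1)$-tuples of vectors. Every vector of $\mathbb R^d$ is the cofactor vector of such a tuple, so $A=0$. Compactness gives (6.2) for $g\ge1/t_0$.

In particular, $\|a_i\|_1\asymp\kappa|v_i|^2$. So each of the $Jg^D$ locations other than the origin carries a fraction $\asymp1/(Jg^D)$ of the sum in (6.1).

On $\mathcal S$, we have $(\mathcal Rp)(i,\cdot)=q(i)G$, where the vector $G$ depends only on the part of $i$. Call $i$ *good* if $\|a_i-q(i)G\|_1\le t\|a_i\|_1$. Let $i,j$ be good items of one part. Then $q(i),q(j)>0$, and with $\lambda^2=q(i)/q(j)$, $\lambda>0$,
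$$\|a_i-\lambda^2a_j\|_1\le t\big(\|a_i\|_1+\lambda^2\|a_j\|_1\big).$$
Put $v=v_i$ and $v'=\lambda v_j$. Since $v\cdot v'\ge0$,
$$\|vv^\top-v'v'^\top\|_F^2\ge\tfrac12|v-v'|^2|v+v'|^2\ge\tfrac12|v-v'|^2\big(|v|^2+|v'|^2\big).$$
By (6.2) we get $|v-v'|\lesssim t(|v|+|v'|)$, and hence $|v-v'|\lesssim t|v|$ for small $t_0$.

For the grid, the first coordinate gives $|1-\lambda|\lesssim t$, and then $|x_i-x_j|\lesssim t$. For the multiscale grid we have $\lambda=1$, so $|x_i-x_j|\lesssim t4^{-h}$, where $h$ is the level of $i$. Other levels are at distance at least $4^{-h}/2$, so $j$ also has level $h$. In both cases, the good items of one part occupy $\lesssim(tg)^D$ locations.

For small $c_0$, the good items therefore carry at most half of the sum in (6.1). The other items contribute at least $t/(4(D+1))$ to $\|p-\mathcal Rp\|_1$. ∎

### 6.2 Many clusters

Write $k=n(D+1)+\ell$ with $n\ge1$ and $0\le\ell\le D$. Form a ground set from $n$ disjoint copies of $X$ and $\ell$ single items, and call these $n+\ell$ sets **groups**. Let $P^*$ take an independent sample from $P_X$ in each copy, together with all $\ell$ single items.

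**Lemma 8.** *$P^*$ is a limit of Gaussian $k$-DPPs on distinct points of $\mathbb R^D$.*

*Proof.* Shrink $X$ by a factor $\tau\to0$. Coordinate $\alpha$ of each feature vector is $O(\tau^{|\alpha|})$. By Cauchy–Binet, a principal minor on $j$ items is

- $O(\tau^{2(j-1)})$ for $1\le j\le D$;
- $\tau^{2D}\big(\det[(1,x_i)]^2+o(1)\big)$ for $j=D+1$;
- $O(\tau^{2D+4(j-D-1)})$ for $j>D+1$.

Thus it is $o(\tau^{2D+3(j-D-1)})$ for every $j\ne D+1$, including $j=0$.

Take the block diagonal kernel with $n$ such blocks and $\ell$ blocks equal to $(1)$. A $k$-set with $j_a$ items in copy $a$ has $\sum_a(j_a-D-1)\ge0$. Its weight is therefore $o(\tau^{2Dn})$ unless every $j_a$ equals $D+1$. So these $k$-DPPs converge to $P^*$. For fixed $\tau$, the block diagonal kernel is a limit of Gaussian kernels on distinct points, obtained by moving the groups apart and perturbing repeated points. ∎

A part may meet several groups. The next lemma shows that this saves at most a constant factor.

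**Lemma 9.** *Suppose that a two-stage sampler with $M$ parts is within $\varepsilon$ of $P^*$. Then there is a partition with at most $2M$ parts, each inside one group, and there are distributions on its parts, such that $\|P^*-\mathcal RP^*\|_{\rm tv}\le18\varepsilon$. If the sampler is uniform, so are these distributions.*

*Proof.* Let the *home* of a part be a group to which it gives the largest probability. Let $\theta_c$ be the probability that a draw from part $c$ leaves home. Fix the outcome of the first stage, and let $b$ be the conditional probability that the vector of group counts differs from that of $P^*$. Then $\mathbb Eb\le\varepsilon$.

We claim that some draw leaves home with conditional probability at most $8b$. We may assume $b<1/8$. For any subset of the chosen parts, conditioning on the other draws shows that the count vector of the subset takes some value with probability at least $1-b$. In particular, $\theta_c\le b$ for each chosen part.

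Suppose that $\sum_c\theta_c>2b$. Then some subset has total $\theta\in(2b,3b]$. Within it, no draw leaves home with probability at least $1-\theta>b$, and exactly one does with probability at least $\theta(1-\theta)>b$. These two events give different count vectors, so every value is missed with probability greater than $b$. This contradiction proves the claim.

Conditioning each distribution on its home thus changes the output law by at most $8\varepsilon$. Restrict each part to its home, and collect the leftover items of each group into one unused part with the uniform distribution. There are at most $M+k\le2M$ parts. The new output law is invariant under $\mathcal R$ and within $9\varepsilon$ of $P^*$. Since $\mathcal R$ does not increase total variation, the lemma follows. ∎

**Theorem 10.** *For every $D\ge1$ there are $\varepsilon_D,C_D>0$ such that the following holds whenever $k\ge D+1$, $0<\varepsilon\le\varepsilon_D$ and $N\ge(k/\varepsilon)^{C_D}$.*

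1. *There is a set of at most $N$ points in $\mathbb R^D$ on which every two-stage sampler with error at most $\varepsilon$ for the Gaussian $k$-DPP has $M\gtrsim k^2/\varepsilon+k^{1+D/2}\varepsilon^{-D}$ parts.*
2. *There is such a set on which every uniform two-stage sampler with error at most $\varepsilon$ has $M\gtrsim k^2/\varepsilon+k^{1+D/2}\varepsilon^{-D}\log N$ parts.*

*Proof.* It suffices to give an example for each summand and use the one with the larger bound.

For the first summand, take $N_0=\lceil k^2/\varepsilon\rceil$ points so far apart that $P_k$ is within $\varepsilon$ of the uniform law on $k$-sets. A uniform $k$-set must then meet $k$ different parts with probability at least $1-2\varepsilon$. By Maclaurin's inequality, this probability is at most
$$\binom Mk\Big(\frac{N_0}M\Big)^k\Big/\binom{N_0}k\le\frac{e^{-k(k-1)/(2M)}}{1-\varepsilon/2}.$$
Hence $M\gtrsim k^2/\varepsilon$.

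For the second summand, put $t=K\varepsilon/\sqrt n$ and $g=\lceil1/t\rceil$. Here $K$ is a large constant depending on $D$, and $\varepsilon_D$ is small enough that $t\le t_0$. Use the grid for the first claim. For the second, use the multiscale grid with $J=\lfloor\log_{16}\sqrt N\rfloor\gtrsim\log N$. The ground set of $P^*$ has at most $k(2k/\varepsilon)^D16^J$ items, which is at most $N$ for large $C_D$.

By Lemma 8, some Gaussian $k$-DPP is within $\varepsilon$ of $P^*$. A sampler with error $\varepsilon$ for it is within $2\varepsilon$ of $P^*$. Lemma 9 then gives a partition with at most $2M$ parts, each inside a group, such that
$$\|P^*-\mathcal RP^*\|_{\rm tv}\le36\varepsilon.$$
Both laws are products over the groups. At least $n/2$ copies of $X$ contain at most $4M/n$ parts each. If $4M/n\le c_0Jt^{-D}$, then Lemma 7 and (F4) give
$$36\varepsilon\ge0.17\min\Big\{1,\frac{K\varepsilon}{8\sqrt2\,(D+1)}\Big\},$$
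which is false for large $K$ and small $\varepsilon_D$. Therefore
$$M>\tfrac14c_0\,nJt^{-D}\gtrsim Jk^{1+D/2}\varepsilon^{-D}.\qquad∎$$

## 7 Conclusion

For Gaussian kernels in fixed dimension, and in the parameter range of Theorem 10, the worst-case size of a two-stage summary is now known up to a constant factor. The rescaled core kernel of CoreDpp is an optimal first stage in this sense, and polynomial size needs no cluster structure in the data. The uniform second stage costs exactly a factor of order $\log N$ in the term $k^{1+D/2}\varepsilon^{-D}$.

Our constants grow with $D$, so the results do not address high-dimensional data. Our partition is defined through the operator $B$, and we leave open whether one of the same size can be found in time nearly linear in $N$.

## References

[1] C. Li, S. Jegelka, S. Sra. Efficient sampling for $k$-determinantal point processes. AISTATS, 2016. arXiv:1509.01618.

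[2] A. Kulesza, B. Taskar. $k$-DPPs: Fixed-size determinantal point processes. ICML, 2011.

[3] R. H. Affandi, A. Kulesza, E. Fox, B. Taskar. Nyström approximation for large-scale determinantal processes. AISTATS, 2013.

[4] J. Gillenwater, A. Kulesza, B. Taskar. Discovering diverse and salient threads in document collections. EMNLP, 2012.

[5] M. Dereziński, D. Calandriello, M. Valko. Exact sampling of determinantal point processes with sublinear time preprocessing. arXiv:1905.13476.

[6] N. Anari, Y. P. Liu, T.-D. Vuong. Optimal sublinear sampling of spanning trees and determinantal point processes via average-case entropic independence. FOCS, 2022.

[7] N. Tremblay, S. Barthelmé, P.-O. Amblard. Determinantal point processes for coresets. arXiv:1803.08700.

[8] R. Bardenet, S. Ghosh, H. Simon-Onfroy, H.-S. Tran. Small coresets via negative dependence: DPPs, linear statistics, and concentration. arXiv:2411.00611.

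[9] W. M. Tai. Optimal coreset for Gaussian kernel density estimation. arXiv:2007.08031.

[10] H. Jaquard, N. Keriven. Statistical consistency of discrete-to-continuous limits of determinantal point processes. arXiv:2603.01670.

[11] V. Bargmann. On a Hilbert space of analytic functions and an associated integral transform. *Comm. Pure Appl. Math.* 14, 1961.

[12] J.-P. Demailly. *Complex Analytic and Differential Geometry.* Online book, 2012.

[13] B. Berndtsson. Plurisubharmonic functions and real submanifolds of $\mathbb C^n$. arXiv:2210.00530.

[14] Y. Zhang, J. Kileel. Covering number of real algebraic varieties and beyond: Improved bounds and applications. arXiv:2311.05116.

[15] S. Barthelmé, N. Tremblay, K. Usevich, P.-O. Amblard. Determinantal point processes in the flat limit. arXiv:2107.07213.

[16] A. Kontorovich. On the tensorization of the variational distance. arXiv:2409.10368.

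[17] J. Borcea, P. Brändén, T. M. Liggett. Negative dependence and the geometry of polynomials. *J. Amer. Math. Soc.* 22, 2009.

[18] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities.* Oxford University Press, 2013.
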